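# What the Random Centre Buys: Sharp Rates for Localized Conformal Prediction in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly localized conformal prediction (RLCP) centres its calibration kernel at a noisy copy of the test covariate. The noise was introduced to secure marginal validity, and the known conditional-coverage rates are the same with and without it. We ask whether it also makes the realized set more accurate, and we determine by how much. Let the covariate lie in the unit ball of $\mathbb R^d$, and let the conditional score law be $\beta$-Hölder along unknown directions. The best kernel centred at the test point has worst-case conditional-coverage error of order $n^{-\beta/(2\beta+d)}$. RLCP divides this error by $(d\wedge\log n)^{\beta/2}$, and no threshold rule does better. The constants in these statements do not depend on $n$ or $d$. The analysis starts from a two-sided bias–variance formula for RLCP that assumes only continuous scores. We also choose the bandwidth by a stopping time. The resulting procedure is valid in finite samples, avoids infinite thresholds, and keeps the optimal rate for $d\ge3$.

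**MSC2020 subject classifications:** Primary 62G08; secondary 62G15, 62C20.

## 1 Introduction

A conformal prediction set covers the response with probability at least $1-\alpha$ under exchangeability alone [18]. This probability is averaged over test covariates. No informative distribution-free method can promise it at each value of a continuous covariate [1, 13].

Localization seeks an approximation by calibrating mainly on observations near the test point. In *direct* localization the kernel is centred at the test covariate [7]. In RLCP it is centred at a random perturbation of that covariate, which preserves marginal validity [10].

Conrad, Isaev, Belomestny, Moulines and Samsonov [4] bound the conditional-coverage error of the realized RLCP set and obtain the rate $n^{-\beta/(2\beta+d)}$. Their theorems hold for each fixed centre in the support. In particular they hold when the centre is the test covariate, so they apply equally to direct localization. This raises a question: *does drawing the centre at random do anything for conditional coverage?* One might expect it to do harm, since it moves the kernel away from the point of interest.

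We show that it helps, and we find the order of the gain. Our criterion is the expected absolute difference between the conditional coverage of the realized set and $1-\alpha$. Covariates have an arbitrary law on the unit ball of $\mathbb R^d$. The conditional score CDF is $\beta$-Hölder for the seminorm $\|Ax\|$, where $A$ is unknown and has Hilbert–Schmidt norm at most one. The worst-case errors are then of order

$$
\underbrace{n^{-\beta/(2\beta+d)}}_{\text{best direct localization}}
\qquad\text{and}\qquad
\underbrace{\frac{n^{-\beta/(2\beta+d)}}{(d\wedge\log n)^{\beta/2}}}_{\text{RLCP, and the minimax error}},
\tag{1}
$$

with constants free of $n$ and $d$. The first rate allows any nonincreasing radial kernel and any bandwidth computed from the covariates. The second is attained with the Gaussian, box and Epanechnikov kernels. When $d\ge\log n$, direct localization has worst-case error bounded away from zero. The error of RLCP tends to zero uniformly over all dimensions.

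We then turn to the bandwidth. In the real-data experiments of [4], the RLCP threshold is infinite at about 4% to 16% of test points, and is replaced by a fallback that carries no guarantee. We instead reveal the centre gradually along a Brownian path, and stop when the effective sample size falls to a prescribed value. This removes infinite thresholds while retaining validity and, for $d\ge3$, the second rate in (1).

Section 2 discusses earlier work. Sections 3 and 4 state the results for fixed and stopped bandwidths. The appendices contain the proofs.

## 2 Related Work

Guan [7] showed that direct localization can lose marginal validity, and restored it by recalibrating the quantile level. Hore and Barber [10] introduced RLCP and proved its validity conditional on the centre. Barber and Tibshirani [2] extend the validity argument to general forms of partial information. The validity of our stopped procedure is an application of that principle.

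The closest results are those of [4] and of Min, Peng and Zou [14]. For a design density bounded below by $p_{\min}$ on a regular support, Theorem 2 of [4] bounds the realized error, with probability $1-\delta$, by a multiple of

$$
h^\beta+\Big\{\frac{\log(4/\delta)}{np_{\min}h^d}\Big\}^{1/2}+\frac{\log(4/\delta)}{np_{\min}h^d}.
$$

Table 1 of [14] gives the same rate, $h+(nh^d)^{-1/2}$ up to logarithms, for RLCP and for Guan's method. These are upper bounds in fixed dimension, and they do not separate the methods. Our bounds are two-sided, need no design density, allow the centre to leave the support, and track the dimension. They are weaker than [4] in one respect: we average over the test covariate, whereas [4] controls a whole neighbourhood on one event.

Several of our tools come from elsewhere. Eldan [6], and El Alaoui and Montanari [5], show that a Gaussian observation of a vector makes its conditional covariance small in every direction at a limited cost in information. This idea underlies our upper bound, and their stochastic localization process is the one we stop. A related $1/\sqrt{\log}$ rate appears for covariance loss in [11]. Our calibration term is a function of Sibson's information radius of order two [16].

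It is also known that nearest neighbours in high dimension are drawn towards central points, called hubs [8, 15]. Doubly stochastic normalization is known to correct a similar bias [12]. Our two-cluster example uses the geometry of [8]. The sharp lower bound for direct localization needs a further construction, with hubs at every scale and no loss of dimension.

Finally, Stone's universal consistency theorem [17] fails for nearest neighbours in infinite dimension [3], although other consistent rules exist there [9]. Our stopped procedure satisfies an analogue of Stone's theorem.

## 3 RLCP with a Fixed Bandwidth

### 3.1 Setting and notation

**Data and error.** Let $n\ge2$, $N=n+1$ and $\tau=1-\alpha\in(0,1)$. The pairs $(X_i,Y_i)$, $i\le N$, are i.i.d., and the last one is the test pair. Covariates lie in $\mathcal X\subseteq\mathbb R^d$, where $d=\infty$ stands for the Hilbert space $\ell^2$. The score $S$ is fixed, or learned on independent data. Write $S_i=S(X_i,Y_i)$, let $F(\cdot\mid x)$ be the conditional score CDF, and let $q(x)$ be its left $\tau$-quantile. The following is assumed unless stated otherwise.

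**A1.** For every $x\in\mathcal X$, the function $F(\cdot\mid x)$ is continuous.

A *threshold rule* computes $\hat q\in[-\infty,\infty]$ from the calibration sample, $X_N$ and independent randomness. It returns the set $\hat{\mathcal C}=\{y:S(X_N,y)\le\hat q\}$. Its error is

$$
\mathcal E=\mathbb E\,\big|F(\hat q\mid X_N)-\tau\big|.
$$

The absolute value is inside the expectation, so errors at different centres cannot cancel. The set $\hat{\mathcal C}$ and the oracle set $\{y:S(X_N,y)\le q(X_N)\}$ are nested. If the conditional response density is bounded above and below on the response space, $\mathcal E$ is therefore also equivalent to their expected absolute difference in length.

**Localized thresholds.** A probability vector $w=(w_1,\dots,w_N)$ defines

$$
\hat q(w)=\inf\Big\{t:\sum_{i\le n}w_i\mathbf 1\{S_i\le t\}\ge\tau\Big\},\qquad \inf\emptyset=+\infty.
\tag{2}
$$

A *directly localized* rule takes $w_i\propto\varphi(\|X_i-X_N\|)$, where $\varphi\ge0$ is nonincreasing and $\varphi(0)>0$. The function $\varphi$ may depend on all the covariates. This includes variable bandwidths and nearest-neighbour weights.

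RLCP draws a centre $\tilde X$ from a density $H(X_N,\cdot)$ and takes $w_i\propto H(X_i,\tilde X)$. For rates we use the following kernels.

**K1.** The centre is $\tilde X=X_N+hV$, with $V$ independent of the data. Either $V$ is standard Gaussian, or $d<\infty$ and $V$ consists of the first $d$ coordinates of a uniform point in the ball of radius $\sqrt D$ in $\mathbb R^D$, for some integer $D\ge d$.

The choices $D=d$ and $D=d+2$ give the box and Epanechnikov kernels. The bandwidth $h$ is measured per coordinate, since $\operatorname{Cov}(V)\preceq \mathrm{Id}$. For $d=\infty$, $V$ is an i.i.d. Gaussian sequence and $H(x,z)=\exp\{\langle z,x\rangle/h^2-\|x\|^2/(2h^2)\}$, a density with respect to the law of $hV$.

**A2.** There are $\beta\in(0,1]$, $L>0$ and a linear map $A$ with $\|A\|_{\rm HS}\le1$ such that

$$
\sup_t|F(t\mid x)-F(t\mid x')|\le L\|A(x-x')\|^\beta,\qquad x,x'\in\mathcal X .
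$$

For fixed $d$ this is the Hölder condition of [4], with the constant measured differently. Their condition with constant $L_S$ is the case $A=\mathrm{Id}/\sqrt d$, $L=L_Sd^{\beta/2}$. If, in addition, the score law depends only on a projection of rank $s$, one can take $L=L_Ss^{\beta/2}$. No procedure below uses $A$.

Let $\mathcal P_d$ be the class of laws of $(X,S)$ that satisfy A1 and A2 for given $(\beta,L)$, with $\mathcal X$ in the unit ball. Put

$$
\rho=N^{-1/(2\beta+d)},\qquad r=\frac{\rho^\beta}{(d\wedge\log N)^{\beta/2}},
$$

with $\rho=1$ for $d=\infty$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $\alpha$ and $L$.

### 3.2 Main results

Define

$$
\omega=\inf_g\mathbb E\,\big|F(g(\tilde X)\mid X_N)-\tau\big|,\qquad \nu=\mathbb E\|w\|_2,
$$

where the infimum is over measurable functions with values in $[-\infty,\infty]$. Thus $\omega$ is the error of the best threshold that knows the law of the data but sees only the centre. The quantity $\|w\|_2^{-2}$ is the effective sample size. Under K1 we write $\omega(h)$ and $\nu(h)$.

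**Theorem 1 (Two-sided bias–variance formula).** *For every law satisfying A1 and every kernel $H$, RLCP satisfies*

$$
\frac{\alpha(1-\alpha)}7\,(\omega+\nu)\ \le\ \mathcal E\ \le\ 2\omega+\tfrac32\nu .
$$

RLCP is therefore accurate exactly when the centre nearly determines the right threshold but does not single out the test point within the sample.

Let $\mathcal N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $\mathcal X$.

**Theorem 2 (Control for arbitrary designs).** *Under K1, for all $h,\varepsilon>0$,*

$$
\nu(h)\le2\Big\{\frac{\mathcal N(\varepsilon)\,e^{3\varepsilon^2/h^2}}{N}\Big\}^{1/2}.
\tag{3}
$$

*If A2 also holds, then $\omega(h)\le3Lh^\beta$.*

Taking $\varepsilon=h$ gives $\mathcal E\lesssim h^\beta+\{\mathcal N(h)/N\}^{1/2}$. This is the trade-off of [4], with a covering number in place of $1/(p_{\min}h^d)$. The gain in (1) comes from taking $\varepsilon$ much larger than $h$. Set

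$$
h_\star=\begin{cases}17\rho\sqrt{3/d}&\text{if }34\rho\le1,\\ \sqrt{6/\log N}&\text{otherwise.}\end{cases}
$$

**Theorem 3 (RLCP is minimax in every dimension).** *Let $n\ge2$ and $1\le d\le\infty$. Under K1 with $h=h_\star$,*

$$
\sup_{\mathcal P_d}\mathcal E(\mathrm{RLCP})\ \asymp\ \inf_{\text{threshold rules}}\ \sup_{\mathcal P_d}\mathcal E\ \asymp\ \frac{N^{-\beta/(2\beta+d)}}{(d\wedge\log N)^{\beta/2}} .
$$

**Theorem 4 (The rate of direct localization).** *Let $n\ge2$ and $1\le d\le\infty$. Then*

$$
\inf_{\text{directly localized rules}}\ \sup_{\mathcal P_d}\mathcal E\ \asymp\ N^{-\beta/(2\beta+d)} .
$$

At fixed $d$ and small target error, direct localization thus needs at least $(cd)^{\beta+d/2}$ times as many calibration points as RLCP in the worst case, where $c=c(\alpha,\beta,L)>0$.

The comparison has limits. The constant in the lower bound of Theorem 4 is very small, so the theorem identifies an order of growth and does not locate a practical crossover dimension. The laws used for the separation have $A$ of rank one, and no gain is claimed for $A=\mathrm{Id}/\sqrt d$. Deterministic rules that learn a metric are not directly localized in our sense.

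**Proof outline.** Given the centre and the unordered sample, $w_i$ is the probability that observation $i$ is the test point. This turns $\mathcal E$ into the expected weight of the sample points on which the conformal and oracle decisions disagree. Theorem 1 follows by comparing that weight at two thresholds.

For Theorem 2, the perturbation has Euclidean length about $h\sqrt d$, but its length in the seminorm $\|A\cdot\|$ is at most of order $h$. Meanwhile, the centre laws generated by points in one ball of radius $\varepsilon$ overlap up to a factor $e^{O(\varepsilon^2/h^2)}$.

Theorem 4 uses a design with two populations, targets and decoys, whose score laws differ. Seen from any target, every other target outside a small set can be assigned to a decoy that is at least as close. A radial kernel must then either use few observations or give substantial weight to decoys.

### 3.3 Example: two clusters

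In high dimension the separation already occurs in a simple model, where it also applies to Guan's recalibrated method. We use the full conformal form of that method [10, Section 6.3]. Given a candidate test score $S_N$, put

$$
H_{ij}=\varphi(\|X_i-X_j\|),\qquad T_i=\frac{\sum_{j\le N}H_{ij}\mathbf 1\{S_j<S_i\}}{\sum_{j\le N}H_{ij}} .
$$

The candidate is accepted if $\#\{i\le N:T_i\ge T_N\}>\alpha N$.

Let $\alpha\le1/3$ and $2\le d<\infty$. Take independent variables $\zeta\sim\mathrm{Bernoulli}(\alpha/4)$, $\Theta$ uniform on $\{\pm(d-1)^{-1/2}\}^{d-1}$, and $U$ uniform on $[0,1]$. Set

$$
X=\tfrac13\big(\zeta,\,(1+\zeta)\Theta\big),\qquad S=Y=U+1-\zeta .
$$

This law belongs to $\mathcal P_d$ with $L=3$. Let $\eta=N^2e^{-(d-1)/128}+e^{-\alpha n/12}$.

**Proposition 5.** *In this model the following hold, with (i) and (ii) conditional on $\zeta_N=1$.*

*(i) With probability at least $1-\eta$, every directly localized set has conditional coverage one. If instead $Y=U+\zeta$, then on the same event every such set with $w_N\le\alpha/2$ has conditional coverage zero.*

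*(ii) For every choice of $\varphi$, Guan's set has conditional coverage one with probability at least $(1-\eta)/2$.*

*(iii) Gaussian RLCP with $h^2=6/\log N$ has $\mathcal E\le4N^{-c}$ for every $d$, where $c>0$ is an absolute constant.*

Both methods centred at the test point thus have error at least $\alpha^2(1-\eta)/8$. They need exponentially many observations in $d$ to learn which of two thresholds to use.

For intuition, write the Gaussian RLCP weights as

$$
w_i\ \propto\ e^{\langle X_i,X_N\rangle/h^2}\cdot e^{\langle X_i,V\rangle/h-\|X_i\|^2/(2h^2)} .
$$

The second factor has mean one over $V$. Setting $V=0$ replaces it by a systematic preference for points of small norm, which here belong to the wrong cluster.

## 4 RLCP with a Stopped Bandwidth

### 4.1 Setting and notation

Let $W$ have independent standard Brownian coordinates, independent of the data. Put

$$
\theta_t=tX_N+W_t,\qquad w_i(t)\propto\exp\{\langle\theta_t,X_i\rangle-t\|X_i\|^2/2\}.
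$$

These are the Gaussian RLCP weights for the centre $\theta_t/t$ and the bandwidth $t^{-1/2}$. They are continuous in $t$ and uniform at $t=0$. For a target effective sample size $k\in[1,N)$, define

$$
T=\inf\{t:\|w(t)\|_2^2\ge1/k\}.
$$

*Stopped RLCP* uses the threshold $\hat q(w(T))$ of (2). Its realized centre is $\tilde X_T=\theta_T/T$. On $\{T=\infty\}$ we use the limits as $t\to\infty$: the centre is $X_N$, and the weights are uniform on the covariates equal to $X_N$. The procedure needs only the Gram matrix of the covariates.

### 4.2 Main results

**Theorem 6 (Validity and finite thresholds).** *For exchangeable data, without A1, stopped RLCP satisfies*

$$
\mathbb P\{Y_N\in\hat{\mathcal C}\mid T,\tilde X_T\}\ge1-\alpha .
$$

*If $k\ge\alpha^{-2}$, its threshold is almost surely finite.*

**Theorem 7 (Conditional coverage).** *For i.i.d. data satisfying A1, stopped RLCP has the following properties.*

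*(i) With $\omega$ and $\nu$ computed for the Gaussian kernel,*

$$
\mathcal E\le\inf_{h>0}\big\{2\omega(h)+2\sqrt k\,\nu(h)\big\}+\tfrac32k^{-1/2}.
$$

*(ii) If $\mathcal X$ is bounded, $k\to\infty$ and $k/n\to0$, then $\mathcal E\to0$. This needs no smoothness and includes $d=\infty$.*

*(iii) If $3\le d\le\infty$ and $k=r^{-2}$, then $\sup_{\mathcal P_d}\mathcal E\lesssim r$.*

**Proof outline.** The weights are the posterior law of the test index, so they form a martingale once that index is randomized. Optional stopping preserves this interpretation at time $T$. Doob's inequality then shows that stopping much too early is unlikely.

## Appendix A. Proofs for RLCP with a Fixed Bandwidth

### A.1 A comparison lemma

Let $I$ be uniform on $\{1,\dots,N\}$ and independent of the data. Treat observation $I$ as the test point, and generate the auxiliary variables from $X_I$. By exchangeability this leaves $\mathcal E$, $\omega$ and $\nu$ unchanged.

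Call a $\sigma$-field $\mathcal G$ *admissible* if it contains the covariates and if $(I,\mathcal G)$ is conditionally independent of the responses given the covariates. Put $w_i=\mathbb P(I=i\mid\mathcal G)$. These probabilities are unchanged by further conditioning on the scores. Given $\mathcal G$, the scores are independent with CDFs $F(\cdot\mid X_i)$. For $\mathcal G=\sigma(X_1,\dots,X_N,\tilde X)$, Bayes' formula gives the RLCP weights.

Let $\hat F(t)=\sum_{j\le N}w_j\mathbf 1\{S_j\le t\}$, with left $\tau$-quantile $\bar q$. Let $\hat q_i$ be the threshold (2) when $i$ is the test index. It does not involve $S_i$, and

$$
S_i\le\hat q_i\iff\hat F(S_i-)<\tau\iff S_i\le\bar q .
\tag{4}
$$

Write $v=\alpha(1-\alpha)$.

**Lemma 8.** *For admissible $\mathcal G$ and any $\mathcal G$-measurable threshold $g$, the rule $\hat q_I$ satisfies*

$$
\tfrac v2\,\mathbb E\|w\|_2\le\mathcal E\le2\,\mathbb E|F(g\mid X_I)-\tau|+\tfrac32\,\mathbb E\|w\|_2 .
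$$

*Proof.* Define

$$
\Delta(t)=\sum_iw_i\big|\mathbf 1\{S_i\le t\}-\mathbf 1\{S_i\le q(X_i)\}\big|,\qquad
Z=\sum_iw_i\big(\mathbf 1\{S_i\le q(X_i)\}-\tau\big).
$$

Integrating out $S_i$ in the $i$th term gives $\mathbb E\Delta(g)=\mathbb E|F(g\mid X_I)-\tau|$. The same step, after (4), gives $\mathbb E\Delta(\bar q)=\mathcal E$.

For every $t$ we have $|\hat F(t)-\tau-Z|\le\Delta(t)$. The scores are almost surely distinct, so $0\le\hat F(\bar q)-\tau\le\|w\|_2$. Since sublevel sets are nested,

$$
\Delta(\bar q)\le\Delta(g)+|\hat F(\bar q)-\hat F(g)|\le2\Delta(g)+|Z|+\|w\|_2 .
$$

Now $\mathbb E[Z^2\mid\mathcal G]=v\|w\|_2^2$ and $v\le1/4$. This proves the upper bound.

For the lower bound, $\Delta(\bar q)\ge\max(-Z,0)$. As $Z$ is centred, $\mathcal E\ge\mathbb E|Z|/2$. Expanding the fourth power gives $\mathbb E[Z^4\mid\mathcal G]\le v\|w\|_2^4$. Hölder's inequality, in the form $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$, then gives $\mathbb E[|Z|\mid\mathcal G]\ge v\|w\|_2$. ∎

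### A.2 Proof of Theorem 1

Lemma 8 gives the upper bound and $\nu\le2\mathcal E/v$. It remains to show $\omega\le\mathcal E+2\nu$, since then $\omega+\nu\le(1+6/v)\mathcal E\le7\mathcal E/v$.

Let $\check q_i\le\hat q_i$ be the $\tau$-quantile of the scores $S_j$, $j\ne i$, with weights $w_j/(1-w_i)$. Set $\check q_i=+\infty$ if $w_i=1$. The threshold $\check q_I$ depends only on the centre and the calibration sample. That sample is independent of $(X_I,\tilde X)$, so $\mathbb E|F(\check q_I\mid X_I)-\tau|\ge\omega$. Hence

$$
\omega-\mathcal E\le\mathbb E\sum_iw_i\mathbf 1\{\check q_i<S_i\le\hat q_i\}.
$$

The event in the sum forces $\tau(1-w_i)\le\hat F(S_i-)<\tau$. The corresponding intervals $[\hat F(S_i-),\hat F(S_i))$ are disjoint, have lengths $w_i$, and lie within $\|w\|_2$ of $\tau$. The sum is therefore at most $2\|w\|_2$. ∎

### A.3 Proof of Theorem 2

*Step 1: the bias.* Choose a dense sequence $(u_l)$ in $\mathcal X$. Let $u(\tilde X)$ be its first element that minimizes $\|A(u_l-\tilde X)\|$ to within $h$. This is well defined also for $d=\infty$, because $A$ is Hilbert–Schmidt.

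The triangle inequality gives $\|A(u(\tilde X)-X_I)\|\le h+2h\|AV\|$. With $g_h=q\circ u$, assumption A2 yields

$$
|F(g_h(\tilde X)\mid X_I)-\tau|\le Lh^\beta(1+2\|AV\|).
\tag{5}
$$

Since $\mathbb E\|AV\|^2\le1$, we get $\omega(h)\le3Lh^\beta$.

*Step 2: reduction to one ball.* Given the covariates, $\tilde X$ has density $N^{-1}\sum_iH(X_i,\cdot)$. Thus

$$
\nu=\frac1N\,\mathbb E\int\Big\{\sum_iH(X_i,z)^2\Big\}^{1/2}dz .
$$

We claim that any points $x_1,\dots,x_m$ in a ball of radius $\varepsilon$ satisfy

$$
\int\Big\{\sum_{i\le m}H(x_i,z)^2\Big\}^{1/2}dz\le2\sqrt m\,e^{3\varepsilon^2/(2h^2)} .
\tag{6}
$$

To deduce (3), split the covariates among $\mathcal N(\varepsilon)$ balls and apply (6) to each group. The square roots of the group sizes sum to at most $\{N\mathcal N(\varepsilon)\}^{1/2}$.

*Step 3: proof of (6).* For any positive function $\psi$, the Cauchy–Schwarz inequality bounds the square of the left side by

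$$
\Big(\int\psi\Big)\sum_i\int H(x_i,\cdot)^2/\psi .
$$

Let $x_0$ be the centre of the ball. For the Gaussian kernel take $\psi=H(x_0,\cdot)$. The $i$th integral then equals $e^{\|x_i-x_0\|^2/h^2}$, which suffices.

For the other kernels, integrating out coordinates can only decrease the left side of (6), by Minkowski's inequality. We may therefore work with the box kernel in $\mathbb R^D$, and rescale so that $x_0=0$ and $h=1$. Let $\kappa$ be the volume of the ball of radius $\sqrt D$, and take $\psi(z)=\exp\{-(\|z\|^2-D)_+\}$. Using $u^{D/2-1}\le e^{D(u-1)/2}$ for $u\ge1$,

$$
\int\psi=\kappa\Big(1+\frac D2\int_1^\infty u^{D/2-1}e^{-D(u-1)}du\Big)\le2\kappa .
$$

The vector $V$ is spherically symmetric, and the even moments of its norm are at most those of a standard Gaussian vector. Hence $\mathbb Ee^{\langle y,V\rangle}\le e^{\|y\|^2/2}$, and

$$
\int H(x,\cdot)^2/\psi\le\kappa^{-1}\big(1+\mathbb Ee^{2\langle x,V\rangle+\|x\|^2}\big)\le2\kappa^{-1}e^{3\|x\|^2}.
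$$

This proves (6). ∎

### A.4 Proof of Theorem 3

*Upper bound.* We use $\mathcal N(\varepsilon)\le(3/\varepsilon)^d$ for $\varepsilon\le3$, and $\rho^{-d}/N=\rho^{2\beta}$ for $d<\infty$.

Suppose $34\rho\le1$, so that $d<\log N$. Apply (3) with $h=2^jh_\star$ and $\varepsilon=2^j\cdot17\rho$. Since $3e/17\le1/2$ and $2^{-d}\le1/d$,

$$
\nu(2^jh_\star)\le2\cdot2^{-(j+1)d/2}\rho^\beta\le2r\,2^{-jd/2}
\qquad\text{whenever }j\ge0,\ 2^j\cdot17\rho\le1 .
\tag{7}
$$

Also $h_\star^\beta\lesssim r$. Theorems 1 and 2, with $j=0$, give $\mathcal E\lesssim r$.

If $34\rho>1$, then $r\ge(\log N)^{-\beta/2}/34$, so again $h_\star^\beta\lesssim r$. Taking $\varepsilon=1$ in (3) gives $\nu(h_\star)\le2N^{-1/4}\lesssim r$.

*Lower bound.* We use Assouad's method. Put $m=d\wedge\lceil\log N\rceil$ and $\varepsilon=\rho/e$, so that $N\varepsilon^{2\beta+m}\le1$. Let $X$ be uniform on a maximal $\varepsilon$-separated subset of the unit ball of $\mathbb R^m$. This set has $M\ge\varepsilon^{-m}$ points.

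Let $A$ be $m^{-1/2}$ times the projection onto $\mathbb R^m$. Set $\delta=c(\varepsilon/\sqrt m)^\beta$ with $c=\min(L/2,v/4)$. Let $F_\pm$ be the piecewise linear CDF through $(0,0)$, $(\tau,\tau\pm\delta)$ and $(1,1)$. Any assignment of $F_+$ or $F_-$ to the design points gives a law in $\mathcal P_d$.

Two assignments that differ at one point $x$ give calibration samples whose Kullback–Leibler divergence is at most $8n\delta^2/(Mv)\le1/2$. By Pinsker's inequality,

$$
\mathbb P_+(\hat q\ge\tau\mid X_N=x)+\mathbb P_-(\hat q<\tau\mid X_N=x)\ge\tfrac12 .
$$

Each of these events entails an error of at least $\delta$. Averaging over $x$ and over assignments gives $\sup\mathcal E\ge\delta/4\gtrsim r$. ∎

## Appendix B. Proofs for Direct Localization

### B.1 A design with decoys at every scale

**Lemma 9.** *There are absolute constants $c_0>0$ and $C_0\ge224$ such that the following holds for $65\le d<\infty$ and $0<\varepsilon\le1/C_0$. There are finite subsets $\mathcal B$ (targets) and $\mathcal D$ (decoys) of the unit ball of $\mathbb R^d$, and a probability measure $\mu$ on their union, with these properties.*

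*(a) $\mu(\mathcal B)\ge c_0$, and the first coordinates of any target and any decoy differ by at least $\varepsilon$.*

*(b) For each $x\in\mathcal B$ there are a set $\Gamma_x\subseteq\mathcal B$ with $\mu(\Gamma_x)\le(C_0\varepsilon)^d$ and a map $\Psi_x:\mathcal B\setminus\Gamma_x\to\mathcal D$ such that, for all $y$ and $z$,*

$$
\|\Psi_x(y)-x\|\le\|y-x\|,\qquad \mu(\Psi_x^{-1}\{z\})\le\tfrac14\mu\{z\}.
$$

The coordinates will be split into blocks of slowly growing dimension. In each block a target is a hub plus a unit vector. Moving to the hub costs squared distance $1$, while moving to another target with the same hub costs at least $3/2$. Since there are far fewer hubs than targets, decoys placed at hubs need little total mass.

*Proof.* We build the sets in the ball of radius $R=1/\varepsilon\ge224$ and rescale at the end. Fix

$$
G=3600,\qquad \ell=3000,\qquad \lambda=1.05^{1/\ell},\qquad b_j=\lceil\lambda^j\rceil .
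$$

*Step 1: blocks.* Block $0$ is the first coordinate. Let $J\ge1$ be the largest integer with $32\sum_{j=1}^Jb_j\le d-1$. Block $j$ has dimension $d_j=32b_j$ for $1\le j<J$, and block $J$ takes the remaining coordinates. The sequence $(d_j)$ is nondecreasing and $32b_j\le d_j\le96b_j$.

The fractions $p_j=d_j/d$ satisfy $p_j\le2\lambda^{j-J}$. Hence, for an absolute constant $C$,

$$
\sum_jp_j\log(1/p_j)\le\sum_j\sqrt{p_j}\le C.
\tag{8}
$$

*Step 2: targets.* Put $R_j=R\sqrt{p_j}/4$. The hub set $\mathcal H_j$ is a maximal subset of the ball of radius $R_j$ in $\mathbb R^{d_j}$ that contains $0$ and has pairwise distances at least $G$. It is a $G$-net of that ball, so $|\mathcal H_j|\ge(R_j/G)^{d_j}$.

Let $j_0$ be the first index with $R_j\ge G$, or $J+1$ if there is none. Then $\mathcal H_j=\{0\}$ for $j<j_0$. Call a block $j\ge1$ *active* if $j\ge j_0-\ell$. There are at most $\ell+R^2/16$ active blocks.

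In an active block choose a set $\mathcal U_j$ of $2^{b_j}$ unit vectors with pairwise squared distances at least $3/2$. A greedy choice among normalized sign vectors works, because Hoeffding's inequality shows that each vector excludes a fraction at most $e^{-d_j/32}$ of them. In an inactive block put $\mathcal U_j=\{0\}$.

Let $\mathcal B_j=\mathcal H_j+\mathcal U_j$, and let $\mathcal B_0$ be the even integers in $[-R/4,R/4]$. The targets are $\mathcal B=\prod_{j=0}^J\mathcal B_j$.

*Step 3: decoys.* Obtain $\mathcal D_0$ from $\mathcal B$ by replacing the factor $\mathcal B_0$ by $\mathcal B_0\pm1$. For active $j$, let $Q_j=\{i\ge1:j-\ell<i\le j\}$. Obtain $\mathcal D_j$ from $\mathcal D_0$ by replacing $\mathcal B_i$ by $\mathcal H_i$ for each $i\in Q_j$. Then $|\mathcal D_0|\le2|\mathcal B|$ and

$$
|\mathcal D_j|\le2|\mathcal B|\Big/\prod_{i\in Q_j}|\mathcal U_i| .
\tag{9}
$$

Let $\mathcal D$ be the union of these sets. Targets have even first coordinate and decoys have odd first coordinate. Every point has norm at most $(R/4+1)+R/4+(\sqrt\ell+R/4)\le R$.

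*Step 4: the exceptional set.* Fix $x\in\mathcal B$. For $y\in\mathcal B$ let $a_i=\|y_i-x_i\|^2$ be the squared distance in block $i\ge1$. If $y_i\ne x_i$, then $a_i\ge3/2$. If their hubs differ, then $a_i\ge(G-2)^2\ge G$. Define

$$
\Gamma_x=\Big\{y\in\mathcal B:y_0=x_0,\ \sum_{i\ge1}a_i<G\Big\}.
$$

Its points have the same first coordinate and the same hubs as $x$. By (8), for a large enough absolute constant $C_0$,

$$
\frac{|\Gamma_x|}{|\mathcal B|}\le\frac8R\prod_{j=1}^J(G/R_j)^{d_j}\le(C_0/R)^d .
$$

*Step 5: moving a hub towards $x$.* In an active block $j$, let $o$ be the hub of $x_j$. For a hub $o'$ put $u=\|o'-o\|$. If $u\le2G$, set $\pi_j(o')=o$. Otherwise move from $o'$ towards $o$ by $2G$, and let $\pi_j(o')$ be a hub within $G$ of the point reached.

In both cases $\|\pi_j(o')-o'\|\le3G$. A volume comparison shows that $\pi_j$ is at most $7^{d_j}$-to-one. If $o'\ne o$, then $\|\pi_j(o')-o\|\le u-G$. For $y_j$ with such a hub $o'$ it follows that

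$$
a_j-\|\pi_j(o')-x_j\|^2\ge(u-2)^2-(u-G+1)^2\ge(G-3)(G-1)\ge G .
\tag{10}
$$

*Step 6: the map.* Let $y\in\mathcal B\setminus\Gamma_x$. If $y_0\ne x_0$, move $y_0$ one unit towards $x_0$. This reduces the distance to $x$, lands in $\mathcal D_0$, and is injective. Put $m_0=1$.

If $y_0=x_0$, let $j$ be the first index with $a_1+\dots+a_j\ge G$. This block is active. Define $\Psi_x(y)\in\mathcal D_j$ blockwise as follows:

- in block $0$, take $x_0+1$;
- in blocks $1\le i\le j-\ell$, take $x_i$;
- in blocks $i\in Q_j\setminus\{j\}$, take the hub of $x_i$;
- in block $j$, take the image under $\pi_j$ of the hub of $y_j$;
- in blocks $i>j$, keep $y_i$.

Blocks $0,\dots,j-1$ contribute at most $\ell$ to $\|\Psi_x(y)-x\|^2$. Block $j$ contributes $1$ if $y_j$ and $x_j$ share a hub, and at most $a_j-G$ otherwise, by (10). Since $\ell+1\le G$, blocks $0,\dots,j$ contribute at most $a_1+\dots+a_j$ in either case. Thus $\Psi_x(y)$ is at least as close to $x$ as $y$ is.

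*Step 7: multiplicities.* We bound by $m_j$, independently of $x$, the number of points $y$ with a given index $j$ and a given image. The image determines $y_i$ for $i>j$.

If $j<j_0$, all hubs up to block $j$ are zero, and all active blocks up to $j$ belong to $Q_j$. We can take $m_j=\prod_{i\in Q_j}|\mathcal U_i|$. By (9), $m_j|\mathcal D_j|\le2|\mathcal B|$. There are at most $\ell$ such active indices.

If $j\ge j_0$, use $\sum_{1\le i<j}a_i<G$. Before block $j$, the point $y$ has the same hubs as $x$ and differs from it in fewer than $2G/3=2400$ blocks. This leaves at most $(j2^{b_j})^{2400}$ choices. There are at most $7^{d_j}2^{b_j}\le2^{289b_j}$ choices for $y_j$. We can therefore take $m_j=j^{2400}2^{2700b_j}$.

For $j\ge\max(j_0,\ell)$, the set $Q_j$ consists of $\ell$ active blocks, and $\sum_{i\in Q_j}b_i\ge\ell\lambda^j/1.05\ge2850(b_j-1)$. Then (9) gives

$$
m_j|\mathcal D_j|/|\mathcal B|\le2^{2851}j^{2400}2^{-150b_j}.
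$$

This is summable in $j$. For $j_0\le j<\ell$ we have $b_j=2$, so $m_j$ is bounded by an absolute constant. Altogether $\sum_jm_j|\mathcal D_j|\le C|\mathcal B|$ with $C$ absolute.

*Step 8: the measure.* Give each target mass $1$ and each decoy $z$ mass $4\sum_{j:z\in\mathcal D_j}m_j$, and normalize. Step 7 gives $\mu(\mathcal B)\ge c_0$ and the bound on preimages. Multiplying all points by $\varepsilon$ completes the proof. ∎

### B.2 Proof of Theorem 4

*Upper bound.* The claim is trivial for $d=\infty$. Otherwise use equal weights on the ball of radius $6\rho$ about $X_N$. Condition on the covariates, and let $m$ be the number of calibration points in the ball. Their score CDFs are uniformly within $b=L(6\rho)^\beta$ of $F(\cdot\mid X_N)$.

For $m\ge1$, apply Hoeffding's inequality to their empirical CDF at points where $F(\cdot\mid X_N)$ equals $\tau\pm(b+1/m+u)$. The error exceeds $b+1/m+u$ with probability at most $2e^{-2mu^2}$. Integrating, and including the case $m=0$, gives $\mathcal E\le b+C\,\mathbb E(m+1)^{-1/2}$.

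Partition $\mathcal X$ into $\mathcal N(3\rho)\le\rho^{-d}$ cells of diameter at most $6\rho$. Exchangeability gives $\mathbb E(m+1)^{-1}\le\rho^{-d}/N=\rho^{2\beta}$. Hence $\mathcal E\lesssim\rho^\beta$.

*Lower bound.* For $d\le64$ it follows from Theorem 3. For $d=\infty$ it follows from the finite-dimensional case in dimension $65\vee\lceil\log N\rceil$. Assume $65\le d<\infty$.

*Step 1: the law.* Take the design of Lemma 9 with $\varepsilon=\rho/C_0$, and put $\delta=(L\wedge\frac12)\varepsilon^\beta$. For $t\in[0,1]$, let $F(t\mid x)=t$ on $\mathcal B$ and $F(t\mid x)=t-\delta t(1-t)$ on $\mathcal D$. By property (a), this law belongs to $\mathcal P_d$, with $A$ the projection onto the first coordinate.

*Step 2: the weights.* Condition on $X_N=x\in\mathcal B$. Extend $\Psi_x$ to $\mathcal D$ by the identity. List the calibration points outside $\Gamma_x$ in increasing order of $\|\Psi_x(X_i)-x\|$, breaking ties by index.

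Given their images, these points are targets independently, each with probability at most $1/5$. By the gambler's ruin formula, with probability at least $3/4$ no initial segment of the list has more targets than decoys.

The numbers $\varphi(\|\Psi_x(X_i)-x\|)$ are nonincreasing along the list. They equal the kernel values of the decoys and dominate those of the targets. By summation by parts, on this event the total weight of targets outside $\Gamma_x$ is at most the total weight $a$ of decoys.

By Markov's inequality, with probability at least $3/4$ the set $\Gamma_x$ contains at most $4n\rho^d\le4\rho^{-2\beta}$ calibration points. Apply Cauchy–Schwarz to their weights together with $w_N$. With probability at least $1/2$, simultaneously for all $\varphi$,

$$
1\le2a+\sqrt5\,\rho^{-\beta}\|w\|_2,\qquad\text{and hence}\qquad a\delta+\|w\|_2\gtrsim\rho^\beta .
\tag{11}
$$

*Step 3: the threshold.* Condition on covariates satisfying (11). Let $t=\tau+\gamma$ with $0<\gamma\le\alpha/2$, and put $M_t=\sum_{i\le n}w_i\mathbf 1\{S_i\le t\}$. Its conditional mean is at most $t-\tau w_N-a\delta v/2$.

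Each indicator has variance at least $\tau^2\alpha/2$. Let $\sigma^2=\sum_{i\le n}w_i^2$. The moment argument of Lemma 8 shows that the negative part of $M_t-\mathbb EM_t$ has mean at least $c(\alpha)\sigma$. Its second moment is at most $\sigma^2$. By the Paley–Zygmund inequality, $M_t-\mathbb EM_t\le-c_1\sigma$ with probability at least $c_1$, for some $c_1=c_1(\alpha)>0$.

On that event $M_t\le t-c_2(a\delta+\|w\|_2)$, with $c_2=c_2(\alpha)>0$. Take $\gamma=c_3\rho^\beta$ with $c_3=c_3(\alpha,L)$ small. Then (11) gives $M_t<\tau$, so $\hat q\ge t$ and the error is at least $\gamma$. Therefore $\mathcal E\ge c_0c_1\gamma/2\gtrsim\rho^\beta$. ∎

### B.3 Proof of Proposition 5

Let $n_0$ and $n_1$ count the calibration points with $\zeta=0$ and $\zeta=1$. By the Hoeffding and Chernoff bounds, with probability at least $1-\eta$ we have $n_1\le\alpha n/2$ and $|\langle\Theta_i,\Theta_j\rangle|<1/8$ for all $i\ne j$. For (i) and (ii), work on this event.

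With $s=\langle\Theta_i,\Theta_j\rangle$, the quantity $9\|X_i-X_j\|^2$ equals $2-2s$, $6-4s$ or $8-8s$, according as zero, one or two of the labels equal $1$. Put $\varphi_*=\varphi(\sqrt7/3)$. For $i\ne j$, we get $H_{ij}\le\varphi_*$ if both labels equal $1$, and $H_{ij}\ge\varphi_*$ otherwise.

(i) Points with label $1$ carry at most a fraction $\alpha/2<\tau$ of the calibration weight. Hence $\hat q\ge1$, and the coverage is one. If instead $Y=U+\zeta$ and $w_N\le\alpha/2$, points with label $0$ carry weight at least $(1-\alpha/2)^2\ge\tau$. Then $\hat q\le1$, and the coverage is zero.

(ii) For a point $j$ with label $0$, let $\Sigma_j\ge(n_0-1)\varphi_*$ be its total kernel weight on the other points with label $0$. Call $j$ *good* if at least half of $\Sigma_j$ comes from scores below $S_j$. Replacing every $U_i$ by $1-U_i$ preserves the law and makes every point good that was not. So at least $n_0/2$ points are good with conditional probability at least $1/2$.

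Since $\alpha\le1/3$ and $n\ge2$, we have $n_1\le(n_0-1)/2$. For every candidate $S_N\in[0,1]$ and every good $j$,

$$
T_N\le\frac{n_1\varphi_*}{\varphi(0)+n_0\varphi_*}
\le\frac{(n_0-1)\varphi_*/2}{\varphi(0)+(n_0-1)\varphi_*}
\le\frac{\Sigma_j/2}{\varphi(0)+\Sigma_j}\le T_j .
$$

As $1+n_0/2>\alpha N$, all these candidates are accepted.

(iii) Estimate $\zeta_N$ by comparing the first coordinate of $\tilde X$ with $1/6$, and use the oracle threshold of the estimated cluster. The Gaussian tail bound gives $\omega(h)\le\frac12e^{-1/(72h^2)}$. By (3), $\nu(h)\le2N^{-1/4}$. Theorem 1 gives the claim with $c=1/432$. ∎

## Appendix C. Proofs for RLCP with a Stopped Bandwidth

Use the random test index of Appendix A.1, so that $\theta_t=tX_I+W_t$. Let $(\mathcal F_t)$ be the augmented filtration generated by the covariates and $\theta$. The Cameron–Martin and Bayes formulas give $w_i(t)=\mathbb P(I=i\mid\mathcal F_t)$.

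These are bounded continuous martingales. Optional stopping gives $w_i(T)=\mathbb P(I=i\mid\mathcal F_T)$, including on $\{T=\infty\}$. The field $\mathcal F_T$ is admissible. Continuity, and Doob's inequality for the submartingale $\|w(t)\|_2$, give

$$
\|w(T)\|_2\le k^{-1/2},\qquad \mathbb P(T\le h^{-2})\le\sqrt k\,\nu(h).
\tag{12}
$$

### C.1 Proof of Theorem 6

Neither (4) nor the posterior identity uses independence of the observations or A1. Hence

$$
\mathbb P(S_I\le\hat q_I\mid\mathcal F_T,S_1,\dots,S_N)=\hat F(\bar q)\ge\tau .
$$

The pair $(T,\tilde X_T)$ is $\mathcal F_T$-measurable and is unaffected by relabelling the sample. Exchangeability transfers the inequality to test index $N$.

If $k\ge\alpha^{-2}$, then $w_N(T)\le\alpha$ by (12). The calibration weights sum to at least $\tau$, so the threshold is finite. ∎

### C.2 Proof of Theorem 7

(i) Fix $h$, put $t=h^{-2}$, and let $g$ be any function of the centre. Apply Lemma 8 to the $\mathcal F_T$-measurable threshold that equals $g(\theta_t/t)$ on $\{T\ge t\}$ and $0$ otherwise. Its error exceeds that of $g(\theta_t/t)$ by at most $\mathbb P(T<t)$. Use (12) and minimize over $g$.

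(ii) Since $\mathcal X$ is bounded, (3) gives $\nu(h)=O(N^{-1/2})$ for fixed $h$. By (i), $\limsup\mathcal E\le2\omega(h)$. It remains to show that $\omega(h)\to0$ as $h\to0$.

The conditional law of $X_I$ given $(\theta_s)_{s\le t}$ depends only on $\theta_t$. Also $\theta_t/t\to X_I$ coordinatewise. By martingale convergence, $\mathbb E[\arctan q(X_I)\mid\theta_t]\to\arctan q(X_I)$ almost surely. Taking tangents gives functions of the centre that converge to $q(X_I)$. Assumption A1 and dominated convergence finish the argument.

(iii) The choice of $k$ is allowed, since $1\le r^{-2}\le N^{2/5}\log N<N$.

If $34\rho>1$, apply (i) at $h_\star$. Here $r^2\gtrsim1/\log N$, so $\sqrt k\,\nu(h_\star)\le2N^{-1/4}/r\lesssim r$. The other two terms are also $\lesssim r$.

Now suppose $34\rho\le1$. Let $J\ge1$ be the largest integer with $2^J\cdot17\rho\le1$. Put $h_j=2^jh_\star$ and $t_j=h_j^{-2}$. By (7) and (12),

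$$
\mathbb P(T\le t_j)\le2\cdot2^{-jd/2},\qquad 0\le j\le J .
$$

Let $E_0=\{T\ge t_0\}$, and let $E_j=\{t_j\le T<t_{j-1}\}$ for $1\le j\le J$. Apply Lemma 8 to the threshold that equals $g_{h_j}(\theta_{t_j}/t_j)$ on $E_j$ and $0$ on $\{T<t_J\}$.

For Gaussian $V$ we have $\mathbb E\|AV\|^4\le3$. Inequality (5) and Hölder's inequality therefore give

$$
\mathcal E\lesssim\sum_{j=0}^Jh_j^\beta\,\mathbb P(E_j)^{3/4}+2^{-Jd/2}+r .
$$

Since $d\ge3$, the sum is $\lesssim h_\star^\beta\sum_{j\ge0}2^{j-9j/8}\lesssim r$. Finally $2^{-J}<34\rho$ and $J\ge1$, so $2^{-Jd/2}\le34\rho\,2^{1-d/2}\le68r$. ∎
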